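# Exact Limits of Bellman Calibration When the State Has a Static Covariate

Claude

*Autonomous unpublished manuscript*

## Abstract

A value predictor is Bellman calibrated if its Bellman residual averages to zero on each of its level sets. Existing bounds turn calibration error into value error through a concentrability coefficient that depends on the predictor. We determine what can be guaranteed for an arbitrary predictor. Our results are at the population level. They hold for each Markov decision process separately, once an irrelevant static covariate is appended to its state.

First, the best predictor-independent constant on the calibration error is exactly $1/(1-\gamma\omega)$, where $\omega\ge1$ is the largest Rayleigh quotient of the transition operator. No finite constant exists when $\gamma\omega\ge1$. In policy evaluation, this happens for all $\gamma$ near one unless the sampling distribution is stationary. In control with action set $\mathcal A$, it happens for every sampling distribution once $\gamma\ge2/(1+\sqrt{|\mathcal A|})$.

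Second, consider a finite chain with rewards in $[0,1]$ and a nonstationary sampling distribution of full support. As the horizon $H$ grows, the normalized policy values of bounded, exactly calibrated predictors fill an interval given by an entropy formula. Every value $c\in(0,1)$ outside this interval is reached by a $[0,H]$-valued predictor with squared calibration error $e^{-H(I(c)+o(1))}$. We compute the exponent $I(c)>0$ and prove that it is optimal.

## 1 Introduction

In regression, calibration has consequences that need no assumption on the predictor. For example, the mean prediction differs from the mean outcome by at most the calibration error. This is one reason calibration is used to audit black-box models.

Van der Laan & Kallus (2025a) carry calibration over to value functions by requiring $v(S)=\mathbb E_\pi[R+\gamma v(S')\mid v(S)]$. They show that this condition can be enforced from one-step data at one-dimensional rates. Their Theorem 1 links it to accuracy:

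$$\|v-v_0\|\le\frac{\sqrt{\mathcal C_{v,\gamma}}}{1-\gamma}\,\{\mathrm{Cal}(v)+\mathrm{Ref}(v)\}.\tag{1}$$

Here $v_0$ is the true value function, $\mathrm{Cal}$ is the calibration error, and $\mathrm{Ref}$ is the error of the best transformation of $v$. The coefficient $\mathcal C_{v,\gamma}$ measures coverage in the chain obtained by merging states that share a prediction. It equals one under stationary sampling. Otherwise, bounding it is an assumption about the predictor being audited.

We ask how far (1) can be improved toward a statement about the environment alone. The question has an exact answer if the state contains one feature that never changes and affects nothing, such as a customer identifier. This feature alters neither the value function nor the density ratios that define ordinary coverage. It does let a predictor use different prediction rules for different customers, so that their residuals cancel within level sets. Calibration then becomes a linear constraint on a distribution over rules, which can be studied by duality.

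**Contributions.** The lower bounds below all use the appended covariate.

1. We find the **optimal constant** on $\mathrm{Cal}$ in any predictor-independent version of (1), for evaluation and for control (Theorem 1).
2. For a finite chain with nonstationary, full-support sampling, we find the **long-horizon range of policy values** of bounded calibrated predictors. We also find the **exact exponent** of the calibration error needed to leave that range (Theorem 4). An explicit construction with a weaker exponent covers general state spaces (Theorem 3).
3. We show that a deterministic policy followed by the data with probability $q\in(0,1)$ is **greedy for an exactly calibrated, square-integrable $Q$-function** whenever $\gamma>2\sqrt q/(1+\sqrt q)$, however poor the policy is (Theorem 6).

### 1.1 Related work

**Bellman calibration and aggregation.** The criterion has been extended to occupancy ratios (van der Laan & Kallus, 2026) and to semi-offline estimation (Morimura, 2026). Xie & Jiang (2021) observed that errors under aggregation propagate through the aggregated dynamics. Foster et al. (2022) proved that realizability and ordinary coverage do not suffice for offline learning. Closest to our work, Jia et al. (2024) built a finite-horizon MDP with ordinary concentrability $O(H^3)$ and aggregated concentrability $2^{\Omega(H)}$. These lower bounds design the environment. We take the environment as given, add only an irrelevant feature, and obtain matching bounds for that environment.

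**Stability of temporal-difference learning.** Positive definiteness of $I-\gamma P$ under the sampling distribution is the classical sufficient condition for linear TD to be stable (Tsitsiklis & Van Roy, 1997; Sutton et al., 2016). Kolter (2011) and van der Laan & Kallus (2025b) reweight the data to secure related contraction properties. Our Theorem 1(a) is this standard coercivity argument. The new part is the converse: requiring the residual to be orthogonal to *all* functions of the prediction gives no better constant.

**Techniques from elsewhere.** Obtaining calibrated forecasts from the minimax theorem is Hart's idea (Foster & Vohra, 1998; Hart, 2022). Our explicit predictors resemble the priors of the two-envelope paradox (Broome, 1995) and rational bubbles (Blanchard & Watson, 1982). Under stationarity, our entropy functional is minus the Dirichlet form in the modified log-Sobolev inequality (Bobkov & Tetali, 2006). The proof of Theorem 4(a) uses exponential test functions, as Herbst's argument does.

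## 2 The Optimal Calibration–Refinement Constant

### 2.1 Setup and Notation

Fix $\gamma\in(0,1)$ and put $H=1/(1-\gamma)$. A *base problem* has a standard Borel space $\mathcal X$, a sampling distribution $\rho$, a mean reward $r:\mathcal X\to[0,1]$, and a Bellman operator $\mathcal Tu=r+\gamma\mathcal Pu$. There are two cases.

- **Evaluation.** $\mathcal P=P$ is the Markov kernel of the target policy, on states or on state–action pairs.
- **Control.** $\mathcal X$ consists of pairs $(s,a)$ with $a$ in a finite set $\mathcal A$, and $\mathcal Pu(s,a)=\mathbb E[\max_{a'}u(S',a')\mid s,a]$.

In both cases $\mathcal P$ is monotone, subadditive and positively homogeneous, and $\mathcal P(u+t)=\mathcal Pu+t$ for constants $t$. Let $v_0$ be the bounded fixed point of $\mathcal T$. The residual of a function $u$ is

$$Du:=u-\mathcal Tu=u/H-r-\gamma(\mathcal Pu-u).\tag{2}$$

We write $\mu[g]=\int g\,d\mu$ and $\bar r=\rho[r]$. Norms and inner products are in $L^2$ of the sampling distribution unless marked otherwise.

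### 2.2 Appending a Static Covariate

The *tagged problem* appends to the state a tag $Z\sim\mathrm{Unif}[0,1]$, independent of $X\sim\rho$. The tag never changes and has no effect on rewards, transitions, or the target and behavior policies. The value function remains $v_0(x)$.

A *predictor* is a measurable function $v(x,z)$. We call $v(\cdot,z)$ a *profile*, and $\mathcal T$ acts on each profile separately. With $V=v(X,Z)$, the two errors in (1) are

$$\mathrm{Cal}(v)=\big\|\mathbb E[Dv(X,Z)\mid V]\big\|,\qquad \mathrm{Ref}(v)=\big\|v_0(X)-\mathbb E[v_0(X)\mid V]\big\|.$$

A predictor is *calibrated* if $\mathrm{Cal}(v)=0$. For control, this is the definition in Appendix L of van der Laan & Kallus (2025a). Note that $\mathrm{Ref}(v)\le\mathrm{sd}(v_0)$ for every $v$.

All statements below concern the tagged problem. The guarantees also cover the base problem, since a predictor may ignore the tag.

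### 2.3 A Sharp Threshold

Define

$$\omega:=\sup\left\{\frac{\langle u,\mathcal Pu\rangle}{\|u\|^2}:\ u:\mathcal X\to[0,\infty)\text{ bounded},\ \|u\|>0\right\}\in[1,\infty].$$

For evaluation in a finite chain with $\rho>0$, the condition $\gamma\omega<1$ says that $\mathrm{diag}(\rho)(I-\gamma P)$ is positive definite.

**Theorem 1 (Optimal constant).** *Fix any base problem.*

*(a) If $\gamma\omega<1$, every square-integrable predictor satisfies*

$$\|v-v_0\|\le\frac{\mathrm{Cal}(v)+2\,\mathrm{Ref}(v)}{1-\gamma\omega}.$$

*(b) There are predictors $v_n$, each bounded, such that*

$$\|v_n-v_0\|\to\infty\qquad\text{and}\qquad\frac{\mathrm{Cal}(v_n)}{\|v_n-v_0\|}\to(1-\gamma\omega)_+.$$

Since $\mathrm{Ref}$ is uniformly bounded, any inequality $\|v-v_0\|\le K\,\mathrm{Cal}(v)+K'\,\mathrm{Ref}(v)$ valid for all bounded predictors must have $K\ge1/(1-\gamma\omega)$. When $\gamma\omega\ge1$, no such inequality exists.

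The tag need not be perfectly static. If it is redrawn with probability $\zeta$ at each step, the same construction gives a limiting ratio of at most $(1-\gamma(1-\zeta)\omega)_+$.

**Proposition 2 (Size of $\omega$).**

*(a) For evaluation, let $\Delta:=\sup_A\{\rho P(A)-\rho(A)\}$ be the total variation distance between $\rho P$ and $\rho$. Then $\omega\ge1+\Delta^2/8$, and $\omega=1$ if $\Delta=0$.*

*(b) For control, $\omega\ge(1+\sqrt{|\mathcal A|})/2$. Equality holds if actions are sampled uniformly and the next state is always drawn from the state marginal of $\rho$.*

Reweighting the data amounts to changing $\rho$. In evaluation, weights can therefore restore a finite constant only if they reduce $\Delta$ below $\sqrt{8(1-\gamma)/\gamma}$. In control, no fixed weights on state–action pairs can do so once $\gamma\ge2/(1+\sqrt{|\mathcal A|})$. With two actions this threshold is about $0.83$.

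## 3 Policy Values Compatible with Calibration

The predictors in Theorem 1(b) leave the natural range $[0,H]$. We now show that restricting the range offers little protection. This section concerns evaluation, and

$$J(v):=\mathbb E[V]/H$$

denotes the normalized policy value that $v$ reports. If $\Delta=0$, averaging (2) gives $|J(v)-J(v_0)|\le\mathrm{Cal}(v)$, as in regression.

The reflection $(r,v)\mapsto(1-r,H-v)$ negates residuals. Every statement about overestimation thus has a mirror image for underestimation.

### 3.1 An Explicit Construction

**Theorem 3 (Any value, with exponentially small error).** *Consider any evaluation problem with $\Delta>0$. Let $\bar r<c<1$ and*

$$\delta:=2\exp\{-(1-c)\gamma\Delta^2H/6\}.$$

*There is a predictor with at most $1+(1-c)H/2$ values, all in $[cH,H]$, whose conditional residual vanishes except at one value of probability at most $\delta$. It satisfies*

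$$\mathrm{Cal}^2(v)\le9\delta/\Delta^2,\qquad J(v)=c+O(1/H)\ \text{ as }H\to\infty.$$

The predictor is a ladder. Each rung is justified by a drift toward a higher and rarer rung, and only the top rung is miscalibrated.

The defect is statistically invisible. Form a Markov reward process on the rungs from the conditional law of $(R,V')$ given $V$ under the target policy, where $V'$ is the next prediction. Make the top rung $t$ absorbing with reward $t/H$. In this process the predictions are the true values. The laws of $n$ independent triples $(V,R,V')$ in the two models differ by at most $n\delta$ in total variation.

The coefficient in (1) must also be large. It does not depend on the reward, so take $r=0$ and $c=1/2$. Then $\mathrm{Ref}=0$, and (1) forces

$$\mathcal C_{v,\gamma}\ge\frac{\Delta^2}{72}\exp\{\gamma\Delta^2H/12\}.$$

The exponential growth in the example of Jia et al. (2024) therefore occurs in every tagged problem with nonstationary sampling.

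### 3.2 The Exact Interval and Exponent

**A1 Finite nonstationary chain.** $\mathcal X$ is finite, $\rho(x)>0$ for all $x$, and $\rho P\ne\rho$.

For a distribution $\mu$ of full support and a number $\beta\ge0$, define

$$\mathcal E(\mu):=(\mu P-\mu)\Big[\log\frac{\mu}{\rho}\Big],\qquad\Phi(\beta):=\sup_\mu\{\mu[r]+\beta\,\mathcal E(\mu)\}.$$

Thus $\mathcal E(\mu)$ is the rate at which $\mathrm{KL}(\mu\|\rho)$ increases as $\mu$ moves toward $\mu P$. Set

$$J_+:=\min_{\beta\ge0}\Phi(\beta),\qquad\beta_+(y):=\max\{\beta\ge0:\Phi(\beta)\le y\},\qquad I(c):=\int_c^1\frac{dy}{\beta_+(y)}.$$

The lower endpoint is defined by reflection, $J_-(r):=1-J_+(1-r)$. None of these quantities depends on $\gamma$. Appendix C.1 shows that $J_-\le\bar r\le J_+$, that $J_-<J_+$ unless $r$ is constant, and that $0<I(c)<\infty$ for $J_+<c<1$.

**Theorem 4 (What calibration certifies about the policy value).** *Assume A1, and hold $(P,\rho,r)$ fixed.*

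*(a) For every $\gamma$, each bounded calibrated predictor has $J_-\le J(v)\le J_+$.*

*(b) For every $c\in(J_-,J_+)$ there is a constant $W$ such that, for all large $H$, some calibrated predictor has $\|v-cH\|_\infty\le W$.*

*(c) For every $c\in(J_+,1)$, as $H\to\infty$,*

$$\inf\big\{\mathrm{Cal}^2(v):\ 0\le v\le H,\ J(v)\ge c\big\}=\exp\{-H(I(c)+o(1))\}.$$

*This rate is attained by predictors with $v\ge cH$ everywhere. The reflected statement holds for $c\in(0,J_-)$.*

Exact calibration confines the reported value to $[J_-,J_+]$, and at long horizons to no smaller closed interval. Approximate calibration excludes a value outside this interval only when its error is exponentially small. In particular, a guarantee $\mathrm{Cal}(v)\le n^{-1/3}$ by itself excludes $J(v)\ge c$ only once $\log n\ge(\tfrac32I(c)-o(1))H$.

Two cases are explicit. If $r=0$, then $I(c)=\log(1/c)\sup_\mu\mathcal E(\mu)$. If every next state is drawn from one distribution $\nu\neq\rho$, then $\mathcal E$ is concave, and Lagrangian duality gives

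$$J_+=\sup\big\{\mu[r]:\ \mathrm{KL}(\nu\|\mu)+\mathrm{KL}(\mu\|\rho)\le\mathrm{KL}(\nu\|\rho)\big\}.$$

### 3.3 Histogram Calibration

Histogram Bellman calibration bins an initial predictor $\hat v$. Its population target is the fixed point $V_B^\star=\Pi_B\mathcal TV_B^\star$, where $\Pi_B$ averages within bins. This fixed point is calibrated, so $J(V_B^\star)\in[J_-,J_+]$. Solving the binned equations exactly therefore does more than make the calibration error small. However, the output can land anywhere inside the interval, even from a very accurate input.

**Corollary 5 (Range of histogram calibration).** *Assume A1, let $P$ be irreducible, and fix $c\in(J_-,J_+)$. There is a constant $W'$ such that, for all large $H$, some $\hat v$ with $\|\hat v-v_0\|_\infty\le W'$ has the following property. For every partition of its range into finitely many intervals of length at most $h$,*

$$|V_B^\star/H-c|\le h+W'/H\qquad\text{almost surely}.$$

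For every nonconstant reward, recalibration can thus turn an error of order $1$ into an error of order $H$, however fine the bins. In none of these problems can the horizon factor on the approximation error in Theorem 4 of van der Laan & Kallus (2025a) be replaced by a predictor-independent factor that is $o(H)$.

## 4 Bellman Calibration for Optimal Control

In control, one might hope that calibration at least restricts the greedy policy. At long horizons, neither exact calibration of a square-integrable predictor nor a very small error in the natural range rules out poor policies.

**Theorem 6 (Prescribing the greedy policy).** *Consider any control problem and any deterministic policy $\sigma$ with $q:=\rho\{(s,a):a=\sigma(s)\}\in(0,1)$.*

*(a) If $\gamma>2\sqrt q/(1+\sqrt q)$, there is a calibrated predictor whose unique greedy action is $\sigma(s)$ at every $(s,z)$. The predictor is unbounded, but it and its Bellman target are square-integrable.*

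*(b) Let $r_1$ and $r_0$ be the mean rewards conditional on $a=\sigma(s)$ and on $a\ne\sigma(s)$. Suppose that $\max(r_0,r_1)<c<1$ and $N:=\lfloor(1-c)\gamma H(1-q)/(1+q)\rfloor\ge1$. Then some predictor with values in $[cH,H]$ has the same unique greedy actions and $\mathrm{Cal}^2(v)\le2^{1-N}$.*

The threshold in (a) cannot be lowered in general. Take $r=0$ in the equality case of Proposition 2(b), so that $q=1/|\mathcal A|$. Below the threshold, Theorem 1(a) shows that the only square-integrable calibrated predictor is zero.

## 5 Conclusion

Once the state has a static covariate, a predictor-independent calibration–refinement bound exists exactly when $\gamma\omega<1$. For finite chains satisfying A1, one convex function $\Phi$ describes both the policy values that exact calibration allows and the error needed to report others.

These results are consistent with (1). They show that its predictor-dependent coefficient is essential. The lower bounds can fail without the covariate, and they concern worst-case predictors. We do not claim that common training algorithms produce such predictors.

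## References

O. J. Blanchard and M. W. Watson. Bubbles, rational expectations and financial markets. NBER Working Paper 945, 1982.

S. G. Bobkov and P. Tetali. Modified logarithmic Sobolev inequalities in discrete settings. *Journal of Theoretical Probability*, 19, 2006.

J. Broome. The two-envelope paradox. *Analysis*, 55, 1995.

D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.

D. P. Foster and R. V. Vohra. Asymptotic calibration. *Biometrika*, 85, 1998.

S. Hart. Calibrated forecasts: The minimax proof. arXiv:2209.05863, 2022.

Z. Jia, A. Rakhlin, A. Sekhari, and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091, 2024.

J. Z. Kolter. The fixed points of off-policy TD. *NeurIPS*, 2011.

T. Morimura. Error-guided Bellman calibration for semi-offline value estimation. arXiv:2611.36021, 2026.

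M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8, 1958.

R. S. Sutton, A. R. Mahmood, and M. White. An emphatic approach to the problem of off-policy temporal-difference learning. *JMLR*, 17, 2016.

J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42, 1997.

L. van der Laan and N. Kallus. Bellman calibration for V-learning in offline reinforcement learning. arXiv:2512.23694, 2025a. Theorem and appendix numbers here follow the conference-submission version.

L. van der Laan and N. Kallus. Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805, 2025b.

L. van der Laan and N. Kallus. Bellman calibration for marginalized importance weighting in offline reinforcement learning. arXiv:2608.24858, 2026.

T. Xie and N. Jiang. Batch value-function approximation with only realizability. *ICML*, 2021.

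## A Proofs of Theorem 1 and Proposition 2

*Proof of Theorem 1(a).* Apply the definition of $\omega$ to each profile and use monotone convergence. This gives $\langle g,\mathcal Pg\rangle\le\omega\|g\|^2$ for all measurable $g\ge0$ on the tagged space. For $g,k\ge0$ and $t>0$, monotonicity and homogeneity then give

$$\langle g,\mathcal Pk\rangle=\langle tg,\mathcal P(k/t)\rangle\le\omega\|\max(tg,k/t)\|^2\le\omega\,(t^2\|g\|^2+t^{-2}\|k\|^2).$$

Optimizing over $t$ yields $\langle g,\mathcal Pk\rangle\le2\omega\|g\|\|k\|$. In particular, $\mathcal Tv$ is square-integrable whenever $v$ is.

Write $v-v_0=h+e$, where $h=v-\mathbb E[v_0\mid V]$ is a function of $v$. Then $\langle h,e\rangle=0$ and $\|e\|=\mathrm{Ref}(v)$. Since $|\mathcal Tv-\mathcal Tv_0|\le\gamma(\mathcal P|h|+\mathcal P|e|)$,

$$\|h\|^2=\langle h,Dv\rangle+\langle h,\mathcal Tv-\mathcal Tv_0\rangle\le\|h\|\,\mathrm{Cal}(v)+\gamma\omega\|h\|^2+2\gamma\omega\|h\|\,\mathrm{Ref}(v).$$

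Hence

$$\|v-v_0\|\le\|h\|+\|e\|\le\frac{\mathrm{Cal}(v)+(1+\gamma\omega)\mathrm{Ref}(v)}{1-\gamma\omega},$$

and $1+\gamma\omega<2$. □

*Proof of Theorem 1(b).* Let $\varrho(u)=\langle u,\mathcal Pu\rangle/\|u\|^2$. For bounded $u\ge0$ with $\|u\|>0$, the map $t\mapsto\varrho(u+t)$ is continuous on $[0,\infty)$ and tends to one. On bounded functions that are bounded away from zero, $\varrho$ therefore takes the value $1$ and every value in $(1,\omega)$. Given $\epsilon>0$, we can thus choose, after rescaling, a function $u$ and a constant $M$ with

$$1\le u\le M,\qquad|1-\gamma\varrho(u)|\le(1-\gamma\omega)_++\epsilon.$$

For $L\ge\max(1,\log M)$, let $T=T(Z)$ have density $\kappa t^{-3}$ on $[1,e^L]$, where $2\le\kappa\le3$. Set $v(x,z)=T(z)u(x)$. Then $\|v\|^2=\kappa L\|u\|^2$, and $(X,V)$ has law

$$\kappa\,u(x)^2y^{-3}\,\mathbf 1\{u(x)\le y\le e^Lu(x)\}\,\rho(dx)\,dy.$$

For $y\in[M,e^L]$, the conditional law of $X$ given $V=y$ is $u^2\rho/\|u\|^2$. Because $v-\gamma\mathcal Pv=v\,(1-\gamma\mathcal Pu/u)$,

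$$\mathbb E[v-\gamma\mathcal Pv\mid V=y]=(1-\gamma\varrho(u))\,y.$$

The remaining values $y\in[1,M)\cup(e^L,Me^L]$ contribute at most $2\kappa\|u\|^2\log M$ to $\mathbb EV^2$. Also $|1-\gamma\mathcal Pu/u|\le M$ and $|r|\le1$. Therefore

$$\mathrm{Cal}(v)\le\Big\{|1-\gamma\varrho(u)|+M\sqrt{2\log(M)/L}\Big\}\|v\|+1.$$

Let $L\to\infty$ and then $\epsilon\to0$. A diagonal sequence has diverging error and limiting ratio at most $(1-\gamma\omega)_+$. When $\gamma\omega<1$, part (a) gives the reverse inequality.

If the tag is redrawn with probability $\zeta$, the next-step term becomes $\{(1-\zeta)T+\zeta\,\mathbb ET\}\mathcal Pu$. Since $\mathbb ET\le3$, the same estimate holds with $\gamma(1-\zeta)$ in place of $\gamma$ and an additional constant $3M$. □

For evaluation, fix from now on a set $A$ attaining $\Delta$. With $X\sim\rho$ and $X'\sim P(X,\cdot)$, define

$$F_+=\Pr(X\notin A,\ X'\in A),\qquad F_-=\Pr(X\in A,\ X'\notin A).$$

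Then $F_+-F_-=\Delta$ and $F_-\le1/2$.

*Proof of Proposition 2.* (a) If $\Delta=0$, Jensen's inequality gives $\|Pu\|\le\|u\|$, so $\omega=1$. In general, $u=1+\Delta\mathbf 1_A$ has $\|u\|^2\le4$ and

$$\langle u,Pu\rangle-\|u\|^2=\Delta F_+-(1+\Delta)\Delta F_-=\Delta^2(1-F_-)\ge\Delta^2/2.$$

(b) Choose a least likely action at each state. The chosen pairs have total probability $q\le1/|\mathcal A|$. Let $u$ equal $1$ on them and $t\in(0,1]$ elsewhere. Then $\mathcal Pu=1$ and

$$\varrho(u)=\frac{q+(1-q)t}{q+(1-q)t^2}.$$

If $q=0$, this is unbounded as $t\to0$. Otherwise $t=\sqrt q/(1+\sqrt q)$ gives $\varrho(u)=(1+q^{-1/2})/2$.

In the stated equality case, $\langle u,\mathcal Pu\rangle=\langle u,1\rangle\langle u,g\rangle$, where $g$ is $|\mathcal A|$ times the indicator of one greedy action of $u$ per state. For fixed $g$, this quadratic form has largest eigenvalue $(\langle1,g\rangle+\|g\|)/2=(1+\sqrt{|\mathcal A|})/2$. □

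## B Proof of Theorem 3

Put $K=2/(\gamma\Delta)$, $N=\lfloor(1-c)H/K\rfloor$ and $t_j=cH+jK$, so that $t_N\le H$. If $N=0$, then $\delta>1$ and the constant $cH$ suffices. Assume $N\ge1$.

For $0\le j<N$, let $u_j=t_j+K\mathbf 1_A$. The value $t_j$ is taken by $u_j$ on $A^c$ and by $u_{j-1}$ on $A$. By (2), their integrated residuals on these sets are

$$\alpha_j=\int_{A^c}(t_j/H-r)\,d\rho-\frac{2F_+}{\Delta},\qquad\alpha_j'=\int_A(t_j/H-r)\,d\rho+\frac{2F_-}{\Delta}.$$

Since $|t_j/H-r|\le1$ and $\Delta\le F_+\le1$,

$$-3/\Delta\le\alpha_j\le-1,\qquad|\alpha_j'|\le3/\Delta,\qquad\alpha_j+\alpha_j'=t_j/H-\bar r-2\le-1.$$

Give $u_j$ weight $\theta^j$, where $\theta=1-\Delta/3$. The weighted residual at level $t_0$ is $\alpha_0<0$. At level $t_j$ with $1\le j<N$, it is

$$\theta^{j-1}(\theta\alpha_j+\alpha_j')=\theta^{j-1}\big(\alpha_j+\alpha_j'+\tfrac\Delta3|\alpha_j|\big)\le0.$$

The constant profile $t_j$ has mean residual $t_j/H-\bar r\ge c-\bar r>0$. For each $j<N$, add it with the nonnegative weight that makes the total residual at $t_j$ zero. Normalize the weights, whose sum is at least one, and let $Z$ select a profile with these probabilities.

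Only level $t_N$ can be miscalibrated. Its probability is at most

$$\theta^{N-1}\le e^{2/3}\exp\{-(1-c)\gamma\Delta^2H/6\}\le\delta.$$

At that level $|Dv|\le1+2/\Delta\le3/\Delta$, which proves the bound on $\mathrm{Cal}$. Finally, $\Pr(V=t_j)\le C\theta^j$ with $C$ depending only on $\Delta$ and $c-\bar r$. Hence $\mathbb EV=cH+O(1)$ as $H\to\infty$. □

## C Proof of Theorem 4

### C.1 Properties of $\Phi$

For $\mu\propto\rho\,e^{h\mathbf 1_A}$ with $e^h\le1+\Delta$,

$$(\mu P-\mu)(A)=\frac{F_+-e^hF_-}{\rho(A^c)+e^h\rho(A)}\ge\frac{\Delta/2}{2}=\frac\Delta4.\tag{3}$$

Taking $h=\log(1+\Delta)$ shows that $\sup\mathcal E>0$. Also $\mathcal E\le\log(1/\min_x\rho(x))$ and $\mathcal E(\rho)=0$.

Thus $\Phi$ is finite, convex and lower semicontinuous on $[0,\infty)$, and hence continuous. It tends to infinity, and $\bar r\le J_+\le\Phi(0)=\max r$. On $(J_+,\infty)$, the function $\beta_+$ is finite, positive, nondecreasing and concave, and hence locally Lipschitz. This gives $0<I(c)<\infty$ for $J_+<c<1$.

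Every $\mu$ in the nonempty open set $\{\mathcal E>0\}$ has $J_-\le\mu[r]\le J_+$. Therefore $J_-<J_+$ if $r$ is nonconstant.

### C.2 Supporting lemmas

For a profile $u$ and a test function $f$, define $L_f(u)=\rho[f(u)\,Du]$. If $f>0$, let $\mu_u$ be the distribution proportional to $\rho f(u)$. By (2),

$$L_f(u)=\rho[f(u)]\cdot\mu_u[Du],\qquad\mu_u[Du]=\mu_u[u]/H-\mu_u[r]-\gamma(\mu_uP-\mu_u)[u].\tag{4}$$

**Lemma S1 (Duality).** *For a compact interval $\mathcal I$, the minimum of $\mathrm{Cal}^2$ over $\mathcal I$-valued predictors is attained and equals*

$$\sup_{f\in C(\mathcal I)}\ \min_{u\in\mathcal I^{\mathcal X}}\ \{2L_f(u)-\rho[f(u)^2]\}.$$

*Proof.* Every probability measure $\xi$ on the cube $\mathcal I^{\mathcal X}$ is the law of $v(\cdot,Z)$ for some predictor. With $m(V)=\mathbb E[Dv\mid V]$,

$$F(\xi,f):=\int\{2L_f(u)-\rho[f(u)^2]\}\,d\xi(u)=\mathrm{Cal}^2(v)-\mathbb E\{m(V)-f(V)\}^2.$$

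Continuous functions are dense in $L^2$ of the law of $V$, so $\sup_fF(\xi,f)=\mathrm{Cal}^2(v)$.

Sion's theorem (1958) gives $\min_\xi\sup_fF=\sup_f\min_\xi F$ when $\xi$ ranges over a compact convex set, $f$ ranges over a convex set, and $F$ is separately continuous, convex in $\xi$ and concave in $f$. These conditions hold for the weak topology on $\xi$ and the uniform topology on $f$. The inner minimum is attained at a point mass. □

The next lemma is the main step. A test function that works against every profile must grow exponentially, at a rate governed by $\Phi$. It is not assumed to be smooth or monotone.

**Lemma S2 (Forced growth).** *For every $\epsilon>0$ there are positive constants $k,W,H_0$, depending only on $(P,\rho,r,\epsilon)$, with the following property. Let $H\ge H_0$ and $0\le t\le H-W$. Suppose that $f$ is continuous and positive on $[t,t+W]$, and that $L_f\ge0$ on $[t,t+W]^{\mathcal X}$. Then some $t'\in(t,t+W]$ satisfies*

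$$f(t')=e^kf(t),\qquad\Phi\big(\gamma(t'-t)/k\big)\le t/H+\epsilon.$$

*Proof.* We first fix the constants. Let $K_0=9/\Delta$ and $K_1=K_0\lceil1/\log(1+\Delta)\rceil$. By continuity of $\Phi$ and compactness, there is a finite set $\mathcal M$ of full-support distributions such that

$$\Phi(\beta)\le\max_{\mu\in\mathcal M}\{\mu[r]+\beta\mathcal E(\mu)\}+\epsilon/3\qquad\text{for }0\le\beta\le K_1.\tag{5}$$

Let $G\ge1$ be an integer bounding the oscillation of $\log(\mu/\rho)$ for all $\mu\in\mathcal M$. Choose an integer $k\ge6G^2K_1/\epsilon$. Set $W=K_1(k+G)$ and $H_0=\max(2,3W/\epsilon)$.

By (4), every profile in the cube satisfies

$$\mu_u[r]+\gamma(\mu_uP-\mu_u)[u]\le(t+W)/H\le1.\tag{6}$$

Write $\phi=\log f-\log f(t)$.

*Step 1: a crude growth bound.* Let $t\le y\le t+W-K_0$ and $u=y+K_0\mathbf 1_A$. If $\phi(y+K_0)-\phi(y)\le\log(1+\Delta)$, then (3) makes the left side of (6) at least $\gamma K_0\Delta/4\ge9/8$. This is impossible. Iterating,

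$$\phi(y+K_1)\ge\phi(y)+1\qquad\text{for }t\le y\le t+W-K_1.$$

*Step 2: first-passage points.* Define $\tau(h)=\min\{y\ge t:\phi(y)=h\}$. By Step 1 and continuity, $\tau$ is defined and increasing on $[0,k+G]$. Moreover, $\tau(0)=t$, and induction gives $\tau(j+1)\le\tau(j)+K_1$ for integers $0\le j<k+G$. Set

$$t'=\tau(k),\qquad\beta=\gamma(t'-t)/k\in(0,K_1].$$

*Step 3: profiles adapted to $f$.* Fix $\mu\in\mathcal M$, and let $g$ be $\log(\mu/\rho)$ minus its minimum, so that $0\le g\le G$. For $h\in[0,k]$, define

$$u_h(x)=\tau(h+g(x)).$$

Then $f(u_h)=f(t)e^{h+g}$, so $\mu_{u_h}=\mu$ for every $h$. Also,

$$\int_0^ku_h(x)\,dh-\int_0^k\tau(h)\,dh=\int_0^{g(x)}\{\tau(k+h)-\tau(h)\}\,dh=g(x)(t'-t)+e(x).$$

Here $|e(x)|\le G^2K_1$, because $\tau(k+h)-t'$ and $\tau(h)-t$ both lie in $[0,GK_1]$ for $0\le h\le G$.

Average (6) over the profiles $u_h$. The signed measure $\mu P-\mu$ annihilates constants and has $\ell^1$ norm at most two. Hence

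$$\mu[r]+\beta\mathcal E(\mu)\le\frac{t+W}H+\frac{2G^2K_1}k\le\frac tH+\frac{2\epsilon}3.$$

This holds for every $\mu\in\mathcal M$, so (5) completes the proof. □

### C.3 Proof of parts (a) and (b)

(a) Fix $\beta>0$ and take $f(t)=e^{\gamma t/\beta}$. Then $\log(\mu_u/\rho)$ equals $\gamma u/\beta$ up to a constant, so $\gamma(\mu_uP-\mu_u)[u]=\beta\mathcal E(\mu_u)$. By (4),

$$L_f(u)\ge\rho\big[f(u)\{u/H-\Phi(\beta)\}\big].$$

Average this over the profiles of a bounded calibrated predictor. Since $f$ is increasing, $\mathrm{Cov}(f(V),V)\ge0$, and so

$$0\ge\mathbb E\big[f(V)\{V/H-\Phi(\beta)\}\big]\ge\mathbb Ef(V)\,\{J(v)-\Phi(\beta)\}.$$

Taking the infimum over $\beta>0$ gives $J(v)\le J_+$. Reflection gives the other bound.

(b) The constant $\bar rH$ is calibrated. By reflection, it remains to treat $\bar r<c<J_+$. Fix $0<\epsilon<J_+-c$, take $W$ and $H_0$ from Lemma S2, and let $H\ge H_0$ be so large that $cH+W\le H$.

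Suppose no predictor with values in $\mathcal I=[cH,cH+W]$ is calibrated. Lemma S1 then gives a continuous $f$ with $L_f>0$ on $\mathcal I^{\mathcal X}$. A constant profile $t$ has $L_f(t)=f(t)(t/H-\bar r)$, so $f>0$. Lemma S2 now yields $J_+\le c+\epsilon$, a contradiction. □

### C.4 Proof of part (c): existence

Apply Lemma S1 with $\mathcal I=[cH,H]$. Suppose a continuous $f$ satisfies

$$2L_f(u)-\rho[f(u)^2]\ge\eta>0\qquad\text{for all }u\in\mathcal I^{\mathcal X}.$$

It suffices to bound $\eta$. Constant profiles give $2f(t)(t/H-\bar r)-f(t)^2\ge\eta$, where $0<t/H-\bar r\le1$. Hence $\eta/2\le f\le2$.

Fix $\epsilon>0$ and let $H$ be large. Starting from $t_0=cH$, apply Lemma S2 to obtain $t_{j+1}$ from $t_j$ as long as $t_j\le H-W$. Each step multiplies $f$ by $e^k$. The process therefore stops at some $t_N>H-W$, with $e^{Nk}\le4/\eta$.

The lemma also gives $\gamma(t_{j+1}-t_j)/k\le\beta_+(t_j/H+\epsilon)$. Since $\beta_+$ is nondecreasing,

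$$k\ge\gamma\int_{t_j}^{t_{j+1}}\frac{dt}{\beta_+(t/H+\epsilon)}.$$

Summing over $j$ gives

$$\eta\le4\exp\left\{-\gamma H\int_c^{1-W/H}\frac{dy}{\beta_+(y+\epsilon)}\right\}.$$

By Lemma S1, some $[cH,H]$-valued predictor has $\mathrm{Cal}^2$ at most the right side. Letting $H\to\infty$ and then $\epsilon\to0$ proves the upper bound.

### C.5 Proof of part (c): optimality

Fix $\epsilon>0$ with $c-3\epsilon>J_+$. For $y\in[0,1]$ and $t\in[0,H]$, define

$$\psi(y)=\max(y,c-2\epsilon)-\epsilon,\qquad\lambda(y)=\frac1{\beta_+(\psi(y))},\qquad f(t)=\exp\Big\{\gamma H\int_0^{t/H}\lambda(y)\,dy\Big\}.$$

The function $\lambda$ is Lipschitz and lies between two positive constants. Also $\Phi(1/\lambda(y))\le\psi(y)$.

We claim that, uniformly over $u\in[0,H]^{\mathcal X}$ and with $m=\max u$,

$$\mu_u[Du]\ge m/H-\psi(m/H)-o(1).\tag{7}$$

To prove this, put $w=H^{1/4}$, $g=\max(u-m,-w)$, $\lambda_0=\lambda(m/H)$ and $\mu'\propto\rho\,e^{\gamma\lambda_0g}$. Where $u\ge m-w$, the Lipschitz property gives

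$$f(u)/f(m)=e^{\gamma\lambda_0g}\{1+O(w^2/H)\}.$$

Elsewhere, $f(u)/f(m)$ and $e^{\gamma\lambda_0g}$ are both $O(e^{-\kappa w})$ for a constant $\kappa>0$. Both functions equal one at a maximizer of $u$, so their $\rho$-integrals are at least $\min_x\rho(x)$. Consequently,

$$\|\mu_u-\mu'\|_1=O(w^2/H),\qquad\mu_u\{u<m-w\}=O(e^{-\kappa w}).$$

We have $0\le g-(u-m)\le H$, with $g=u-m$ off the last set, and $|g|\le w$. Therefore

$$\gamma(\mu_uP-\mu_u)[u]\le\gamma(\mu'P-\mu')[g]+O(w^3/H+He^{-\kappa w})=\mathcal E(\mu')/\lambda_0+o(1).$$

Likewise, $\mu_u[r]=\mu'[r]+o(1)$ and $\mu_u[u]/H=m/H+o(1)$. Substituting into (4) and using $\mu'[r]+\mathcal E(\mu')/\lambda_0\le\Phi(1/\lambda_0)$ proves (7).

Write $f_1=f((c-\epsilon)H)$ and $f_2=f((c-2\epsilon)H)$, and let $H$ be large. If $m\ge(c-2\epsilon)H$, the right side of (7) is at least $\epsilon/2$. Otherwise it is at least $-1$, and $\rho[f(u)]\le f_2$. In both cases,

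$$L_f(u)\ge\tfrac\epsilon2\,\rho[f(u)]-2f_2.\tag{8}$$

Now let $0\le v\le H$ and $J(v)\ge c$. Then $\Pr\{V\ge(c-\epsilon)H\}\ge\epsilon$, so $\mathbb Ef(V)\ge\epsilon f_1$. Since $f_2/f_1\to0$, averaging (8) and applying Cauchy–Schwarz gives, for large $H$,

$$\tfrac\epsilon4\,\mathbb Ef(V)\le\mathbb E[f(V)\,Dv]\le\mathrm{Cal}(v)\sqrt{f(H)\,\mathbb Ef(V)}.$$

Hence

$$\mathrm{Cal}^2(v)\ge\frac{\epsilon^3}{16}\,\frac{f_1}{f(H)}\ge\frac{\epsilon^3}{16}\exp\left\{-H\int_{c-2\epsilon}^{1-\epsilon}\frac{dy}{\beta_+(y)}\right\}.$$

Letting $H\to\infty$ and then $\epsilon\to0$ matches the bound in Appendix C.4. □

## D Proofs of Corollary 5 and Theorem 6

*Proof of Corollary 5.* A finite irreducible chain admits a constant $J^*$ and a function $g$ with $g-Pg=r-J^*$. The function $HJ^*+g$ has residual $(1-\gamma)Pg$. Contraction then gives $\|v_0-HJ^*\|_\infty\le2\|g\|_\infty$.

Take $v$ from Theorem 4(b) and set $\hat v=v+(J^*-c)H$. Then $\|\hat v-v_0\|_\infty\le W':=W+2\|g\|_\infty$.

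Bins of $\hat v$ are translated bins of $v$. Since $v$ is calibrated, $\Pi_B\mathcal Tv=\Pi_Bv$, which is within $h$ of $v$. Under A1, $\Pi_B\mathcal T$ is a $\gamma$-contraction in the essential supremum norm. Hence $|V_B^\star-v|\le Hh$ almost surely, and the claim follows from $|v-cH|\le W$. □

*Proof of Theorem 6.* Let $o=q/(1-q)$, and fix $\theta\in(0,1)$ and $t_0>H\max(r_0,r_1)$. Define $t_1,t_2,\dots$ by

$$\gamma(t_{j+1}-t_j)=(t_j/H-r_0)+\mathbf 1\{j\ge1\}\,\frac o\theta\,(t_j/H-r_1).\tag{9}$$

By induction, the sequence is strictly increasing. Let $u_j(s,a)$ equal $t_{j+1}$ if $a=\sigma(s)$ and $t_j$ otherwise. Then $\sigma$ is uniquely greedy for $u_j$, and $\mathcal Pu_j=t_{j+1}$ whatever the dynamics are.

Give $u_j$ weight proportional to $\theta^j$. The total residual at level $t_j$ is proportional to

$$\theta^j(1-q)\{t_j/H-r_0-\gamma(t_{j+1}-t_j)\}+\mathbf 1\{j\ge1\}\,\theta^{j-1}q\,(t_j/H-r_1),$$

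which is zero by (9).

(a) Take $\theta=o/H$. The hypothesis on $\gamma$ is equivalent to $4\theta<\gamma^2$. Equation (9) gives $\gamma t_{j+1}\le2t_j$, so

$$\sum_j\theta^jt_{j+1}^2\le\frac{4t_0^2}{\gamma^2}\sum_j\Big(\frac{4\theta}{\gamma^2}\Big)^j<\infty.$$

The resulting predictor and its target are square-integrable, and every level is calibrated.

(b) Take $\theta=1/2$ and $t_0=cH$, and keep only $u_0,\dots,u_{N-1}$. While $t_j\le H$, equation (9) gives $\gamma(t_{j+1}-t_j)\le1+2o=(1+q)/(1-q)$. Hence $t_N\le H$. Every level below $t_N$ is calibrated. The top level has probability at most $2^{1-N}$ and conditional residual $t_N/H-r_1\in[0,1]$. □
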